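# Functional Linear Regression with Errors of Unknown Law: Identification and Efficiency from Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a functional predictor is observed with functional errors, its serial dependence can replace an external instrument. Existing methods do this through autocovariances, and so fail for predictors that are dependent but uncorrelated. We study a stationary ergodic predictor with i.i.d. errors independent of it. Both laws are unknown, fourth moments are finite, and no mixing is assumed. We construct instruments from joint characteristic functions. For a predictor of finite dimension, and under a non-vanishing condition on these functions, we prove two results. First, a rank condition on the instruments is necessary and sufficient for the slope to be identified throughout a neighbourhood of the true model. It holds whenever no non-constant linear functional of one curve is independent of the other curves. Second, under the rank condition and with eight moments, we find the exact local asymptotic minimax risk, for bounded bowl-shaped losses and Wasserstein-type neighbourhoods. One explicit root-$n$ estimator attains it without knowing the dimension or either law. The bound has a closed form for Gaussian errors. For an infinite dimensional predictor we prove consistency under the rank condition.

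*Some key words*: Characteristic function; Curve time series; Errors-in-predictors; Identification; Instrumental variable; Semiparametric efficiency.

## 1 Introduction

Measurement error with an unrestricted covariance function is a basic obstacle in functional regression, because the covariance of the observed curves cannot be split into signal and noise. Chen, Guo and Qiao (2022), building on Bathia, Yao and Ziegelmann (2010), showed that serial dependence offers a way out. White noise leaves autocovariances unchanged, so neighbouring curves are valid instruments. Their autocovariance-based generalized method-of-moments (AGMM) estimator is root-$n$ consistent for a finite dimensional predictor, provided the data are $\psi$-mixing and the first few autocovariances span the predictor space.

Two questions remain. The first is which dependence is enough. The example in Chen et al. (2022) concerns intraday return curves. Standard models make such curves martingale differences with persistent volatility, and then every autocovariance at a nonzero lag vanishes. The second is how much information the dependence carries, that is, how accurate any estimator can be when neither the dynamics nor the error law is known.

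In this paper we answer both questions for finite dimensional predictors, under the conditions listed below, in the model
$$
W_t(u)=X_t(u)+e_t(u),\qquad Y_t=\int_{\mathcal U}X_t(u)\beta_0(u)\,du+\varepsilon_t,\qquad t=1,\dots,n. \tag{1}
$$
The pairs $(e_t,\varepsilon_t)$ are i.i.d. and independent of the stationary ergodic process $(X_t)$. Compared with Chen et al. (2022), we ask more of the errors, which they take to be merely uncorrelated, and much less of the predictor. Our starting point is a family of observable instruments that are orthogonal to every function of the current error, although they may involve the current observation. The main work is to show that this family exhausts the information in the model.

Second-order methods have been developed further by Chang et al. (2024) and Seong and Seo (2021); see also Johannes (2016). Seo (2026) gives tests that remain valid with irrelevant instruments. Lee and Shao (2018) use nonlinear dependence in the conditional mean for dimension reduction, which still excludes martingale differences. For independent data, identification can come from non-normality (Reiersøl, 1950) or heteroskedasticity (Lewbel, 2012). Ben-Moshe (2021) characterizes it through characteristic functions, for errors that are Gaussian or have independent coordinates. Bickel and Ritov (1987) obtain efficient estimators for independent data with Gaussian errors.

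The idea of cancelling an unknown noise law from the joint characteristic function of dependent observations is taken from Gassiat and Rousseau (2016) and Gassiat, Le Corff and Lehéricy (2022). They recover the signal law when it has finite support or tails lighter than Gaussian. Reaching efficiency through a growing list of moment conditions goes back to Feuerverger and McDunnough (1981) and Chamberlain (1987). We know of no earlier efficiency theorem for (1) with both the signal process and the error law unknown, even for a scalar predictor.

The paper makes four contributions. All assume four moments. The first three concern a finite dimensional predictor, while the errors may be infinite dimensional. First, under a non-vanishing condition on characteristic functions, we show that a rank condition is necessary and sufficient for identification throughout a neighbourhood of the true model. Second, under these two conditions and with eight moments, we determine the local asymptotic minimax risk and attain it with a single estimator. This is the main result. Third, for Gaussian errors we show that the bound equals the least squares covariance in an explicit error-free regression. Fourth, under the rank condition we give a consistent estimator for infinite dimensional predictors.

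Section 2 sets up the model and constructs the instruments and estimators. Section 3 states the conditions and theorems. The Appendix contains the proofs, followed by three technical lemmas.

## 2 Methodology

### 2.1 Model setup

We take $X_t$ to be strictly stationary with mean zero. The errors may have any mean, which allows for an intercept, and $e_t$ may depend on $\varepsilon_t$ in any way. Let $\mathcal M\subset\mathcal L_2(\mathcal U)$ be the closed span of the support of $X_0$, and let $d=\dim\mathcal M\ge1$. As usual, $\beta_0$ is the slope of minimal norm, so $\beta_0\in\mathcal M$.

In $\mathbb H=\mathcal L_2(\mathcal U)\oplus\mathbb R$, model (1) reads
$$
Z_t=S_t+N_t,\qquad Z_t=(W_t,Y_t),\quad S_t=(X_t,\langle X_t,\beta_0\rangle),\quad N_t=(e_t,\varepsilon_t). \tag{2}
$$
The signal $S=(S_t)$ spans the graph $\mathcal S=\{(x,\langle x,\beta_0\rangle):x\in\mathcal M\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$ and put $\mathbf y=(0,1)$. Then $\Pi\mathbf y=(\beta_0,\|\beta_0\|^2)/(1+\|\beta_0\|^2)$, so
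$$
\beta_0=\mathsf b(\Pi),\qquad \mathsf b(A)=\text{the }\mathcal L_2\text{ component of }\ \frac{A\mathbf y}{1-\langle\mathbf y,A\mathbf y\rangle}. \tag{3}
$$
It therefore suffices to estimate $\Pi$. The residual $U_t=(I-\Pi)Z_t$ is a function of $N_t$ alone.

We write $(x\otimes y)z=\langle y,z\rangle x$. Operators carry the Hilbert–Schmidt inner product, and $A^+$ is the Moore–Penrose inverse.

### 2.2 Main idea

A *probe* is a finitely supported sequence $\boldsymbol\theta=(\theta_k)_{k\in\mathbb Z}$ in $\mathbb H$. The probe with $a$ in position $k$ and zeros elsewhere is written $[a]_k$. Put
$$
\omega_t(\boldsymbol\theta)=\exp\Big(i\sum_k\langle\theta_k,Z_{t+k}\rangle\Big),\qquad \Psi(\boldsymbol\theta)=E\omega_0(\boldsymbol\theta).
$$
If $\Phi$ is the joint characteristic function of $S$ and $\phi$ is that of $N_0$, then
$$
\Psi(\boldsymbol\theta)=\Phi(\boldsymbol\theta)\boldsymbol\phi(\boldsymbol\theta),\qquad \boldsymbol\phi(\boldsymbol\theta)=\prod_k\phi(\theta_k).
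$$

Take two probes with the same central entry, $\theta_0=\theta_0'$, and a phase $\iota\in\{1,i\}$. Primes will refer to the second probe. We call
$$
f_t=\operatorname{Re}\{\iota(\Psi'\omega_t-\Psi\omega_t')\} \tag{4}
$$
an *instrument*. Write $\omega_t=e^{i\langle\theta_0,N_t\rangle}\gamma_t$, where $\gamma_t$ does not involve $N_t$, and let $c=E\gamma_0$. Then $\Psi=\phi(\theta_0)c$, and hence
$$
E(f_t\mid N_t)=\operatorname{Re}\{\iota\,e^{i\langle\theta_0,N_t\rangle}\phi(\theta_0)(c'c-cc')\}=0. \tag{5}
$$

This has two consequences. First, $E(Z_0f_0)=E(S_0f_0)$. So the *dynamic space*
$$
\mathcal D=\overline{\operatorname{span}}\{E(Z_0f_0): f\text{ an instrument}\},
$$
which is determined by the law of the data, lies in $\mathcal S$.

Second, $E\{b(U_0)f_0\}=0$ for every integrable function $b$, scalar or vector valued. When $\Psi$ and $\Psi'$ are estimated, the sample version of this equation has influence function and Jacobian
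$$
\begin{aligned}
\zeta_t(b,f)&=b(U_t)f_t+\operatorname{Re}\{\iota(M\omega_t'-M'\omega_t)\},\qquad M=E\{b(U_0)\omega_0\},\\
J(b,f)&=(I-\Pi)\,E\{f_0\nabla b(U_0)\otimes Z_0\}\,\Pi ,
\end{aligned} \tag{6}
$$
the latter for smooth scalar $b$. With $\phi_b=E\{b(U_0)e^{i\langle\theta_0,N_0\rangle}\}$ we have $M=\phi_bc$. Therefore
$$
\zeta_t(b,f)=\operatorname{Re}\big[\iota\{\phi(\theta_0)b(U_t)-\phi_b\}(c'\omega_t-c\omega_t')\big],\qquad E\{\zeta_t\mid S,(N_s)_{s\ne t}\}=0. \tag{7}
$$
Given the signal, these variables are centred and finitely dependent. This is why no mixing condition will be needed.

### 2.3 Estimation procedure

Fix instruments $f^1,f^2,\dots$ such that the probes of $f^j$ are supported in $[-j,j]$. For each phase and each $r$, the pairs of probes in the list that are supported in $[-r,r]$ should be dense among all such pairs. Fix also functions $b_l$ of the form $\cos\langle a_l,\cdot\rangle$ or $\sin\langle a_l,\cdot\rangle$, with $\|a_l\|\le l$ and with the $a_l$ of each type dense in $\mathbb H$. The probes and the $a_l$ do not depend on the model.

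The vectors $v_j=E(Z_0f_0^j)$ have closed span $\mathcal D$. Define $K=\sum_j2^{-j}v_j\otimes v_j$ and, when $d<\infty$,
$$
\xi_t=\sum_j2^{-j}\zeta_t(\mathrm{id},f^j)\otimes K^+v_j,\qquad 
\rho_t^{lj}=\zeta_t(b_l,f^j)-\langle J(b_l,f^j),\xi_t\rangle, \tag{8}
$$
where $\mathrm{id}$ is the identity map. Let $L=\lfloor\log n\rfloor$ and $n'=n-2L$, and let $\mathbb E_n$ denote the average over $L<t\le n-L$. For a finite dimensional predictor we proceed in three steps.

1. Form $\widehat f_t^j$ by replacing $\Psi,\Psi'$ in (4) with $\mathbb E_n\omega_t,\mathbb E_n\omega'_t$. Put $\widehat v_j=\mathbb E_nZ_t\widehat f_t^j$ and $\widehat K=\sum_{j\le L}2^{-j}\widehat v_j\otimes\widehat v_j$. Let $\widetilde\Pi$ project onto the eigenvectors of $\widehat K$ with eigenvalues above $n^{-1/4}$.

2. With $\widetilde U_t=(I-\widetilde\Pi)Z_t$, compute the vector $\widehat r=\{\mathbb E_nb_l(\widetilde U_t)\widehat f_t^j\}_{l,j\le L}$. Compute $\widehat\xi_t$ and the vector $\widehat\rho_t$ from (6) and (8), keeping $l,j\le L$ and replacing $E,\Pi,K^+$ by $\mathbb E_n,\widetilde\Pi,(\widetilde\Pi\widehat K)^+$.

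3. Put $\widehat C=n'^{-1}\sum\widehat\xi_s\otimes\widehat\rho_t$ and $\widehat\Omega=n'^{-1}\sum\widehat\rho_s\otimes\widehat\rho_t$, summing over $L<s,t\le n-L$ with $|s-t|\le2L$. Set
$$
\widehat h=\widehat C(\widehat\Omega+L^{-1}I)^{-1}\widehat r,\qquad \widehat\Pi=\widetilde\Pi-\widehat h-\widehat h^*,\qquad\widehat\beta=\mathsf b(\widehat\Pi). \tag{9}
$$

If an inverse fails to exist, set $\widehat\beta=0$. Step 3 removes the part of the error in $\widetilde\Pi$ that can be predicted from the remaining moment conditions.

When $d$ may be infinite we use instead
$$
\check\beta=\arg\min_\beta\Big\{\sum_{j\le L}2^{-j}\langle\widehat v_j,(-\beta,1)\rangle^2+n^{-1/2}\|\beta\|^2\Big\}. \tag{10}
$$

### 2.4 Generalization to functional response

For a functional response take $\mathbb H=\mathcal L_2\oplus\mathcal L_2$. In block notation the slope operator is $\Pi_{21}\Pi_{11}^+$. When $d<\infty$, this extends to a smooth function near $\Pi$ if the first block is inverted on its $d$ leading eigenvectors, and $d$ is estimated by the rank of $\widetilde\Pi$. The proof of Theorem 2 below uses the target only through its smoothness in $\Pi$. It therefore also covers the slope operator and the projection onto $\mathcal M$.

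## 3 Theoretical properties

We use the following conditions.

**Condition 1.** The process $(X_t)$ is ergodic and $E\|Z_0\|^4<\infty$.

**Condition 2.** $\mathcal D=\mathcal S$.

**Condition 3.** For every $\theta\in\mathbb H$ there is a probe $\boldsymbol\theta$ with $\theta_0=\theta$ and $\Psi(\boldsymbol\theta)\ne0$.

Condition 1 allows arbitrarily long memory. Condition 2 is the rank condition. Condition 3 holds if the characteristic function of $Z_0$ has no zeros, and it implies that $\phi$ has none. It resembles Assumption H2 of Gassiat et al. (2022), but concerns real arguments only. Our upper bounds do not use it.

A *model* $P$ consists of a law for $S$ and a law for $N_0$ as in Section 2.1, and $\beta(P)$ denotes its slope. Let $\mathcal P_d$ be the set of all models with signal dimension $d$ and finite fourth moments, ergodic or not. We write $P_n\to P$ if the laws of $N_0$ and of $(S_1,\dots,S_m)$, for every $m$, converge weakly and $E\|N_0\|^4$ and $E\|S_0\|^4$ converge. This is 4-Wasserstein convergence of the finite dimensional laws, and it is metrizable. Neighbourhoods are taken in $\mathcal P_d$.

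**Theorem 1.** *Suppose that $P$ satisfies Condition 1.*

*(i) The space $\mathcal D$ contains the range of $\operatorname{Cov}(Z_0,Z_k)$ for every $k\neq0$. Under Condition 3, Condition 2 holds if no non-constant variable $\langle x,X_0\rangle$ is independent of $(X_t)_{t\ne0}$. Under Condition 3 with $d=1$, it holds if and only if $(X_t)$ is not i.i.d.*

*(ii) If $d<\infty$ and Condition 2 holds, then $P$ has a neighbourhood within which the law of $(Z_t)$ determines the slope.*

*(iii) If $d<\infty$, Condition 3 holds and Condition 2 fails, then every neighbourhood of $P$ contains two models with the same law of $(Z_t)$ and different slopes.*

**Remarks.** (a) By part (i), the spanning condition used for AGMM implies Condition 2.

(b) The converse is false. Let $X_t=\sigma_t\eta_t$, where the $\eta_t$ are i.i.d. centred Gaussian curves and $(\sigma_t)$ is an independent stationary ergodic volatility with $E\sigma_0^4<\infty$. Suppose $\operatorname{Cov}(\sigma_0^2,\sigma_k^2)\ne0$ for some $k\ne0$. All autocovariances at nonzero lags vanish. Yet Conditions 1–3 hold for any errors with four moments whose characteristic function has no zeros.

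We next define the efficiency bound for $d<\infty$. Perturbations of $\mathcal S$ have the form $(I+h)\mathcal S$, with $h$ in
$$
\mathbb T=\{h:h=(I-\Pi)h\Pi\}.
$$
They change $\Pi$ by $h+h^*+O(\|h\|^2)$. Let $\dot\beta(h)$ be the derivative of $\mathsf b$ at $\Pi$ in the direction $h+h^*$.

Consider square integrable sequences $\zeta_t=g(Z_{t-r},\dots,Z_{t+r})$ with $E(\zeta_t\mid S)=0$. Give them the long-run seminorm $\|\zeta\|_*^2=\sum_kE(\zeta_0\zeta_k)$, and complete to a Hilbert space. Let $\mathcal E$ be the closed linear span of the pairs $(\zeta(b,f),J(b,f))$, over all instruments $f$ and all $b$ of the form $\cos\langle a,\cdot\rangle$ or $\sin\langle a,\cdot\rangle$. Define
$$
\langle J,VJ\rangle=\min\{\|\zeta\|_*^2:(\zeta,J)\in\mathcal E\},\qquad J\in\mathbb T. \tag{11}
$$
Under Conditions 1–2, Lemma 1 shows that $V$ is a nonnegative trace class operator. Let $G$ be a centred Gaussian element of $\mathbb T$ with covariance $V$.

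A *loss* is a bounded, continuous, symmetric function $\ell:\mathcal L_2\to[0,\infty)$ with $\ell(0)=0$ and convex sublevel sets.

**Theorem 2.** *Suppose that $d<\infty$ and $P$ satisfies Conditions 1–2. Let $\ell$ be a loss.*

*(i) For every sequence $P_n\to P$ in $\mathcal P_d$, the estimator (9) satisfies $\|\widehat\beta-\beta(P_n)\|=O_{P_n}(n^{-1/2})$ and*
$$
\limsup_{n\to\infty}E_{P_n}\ell\big[\sqrt n\{\widehat\beta-\beta(P_n)\}\big]\le E\ell\{\dot\beta(G)\}.
$$

*(ii) If also Condition 3 holds and $E\|Z_0\|^8<\infty$, then for every neighbourhood $\mathcal N$ of $P$ and every sequence of estimators $T_n$,*
$$
\liminf_{n\to\infty}\sup_{P'\in\mathcal N}E_{P'}\ell\big[\sqrt n\{T_n-\beta(P')\}\big]\ge E\ell\{\dot\beta(G)\}.
$$

**Remarks.** (a) Under the assumptions of part (ii), the two parts give
$$
\inf_{\mathcal N}\ \limsup_{n\to\infty}\ \inf_{T_n}\ \sup_{P'\in\mathcal N}E_{P'}\ell\big[\sqrt n\{T_n-\beta(P')\}\big]=E\ell\{\dot\beta(G)\}.
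$$
The same estimator attains this value at every such $P$ and for every loss. No density or finite Fisher information is required of the errors.

(b) The lower bound uses only geometrically $\psi$-mixing models. Adding the mixing assumption of Chen et al. (2022) would not reduce it.

(c) The neighbourhood shrinks after $n\to\infty$, and the least favourable submodels are centred near $P$ rather than at $P$. We do not claim a convolution theorem along alternatives contiguous to $P$. The bound also refers to an unrestricted joint law of $(e_t,\varepsilon_t)$. Knowing that these are uncorrelated may lower it.

For Gaussian errors the minimum in (11) can be computed. Let $R_t=\Pi Z_t-E(\Pi Z_t\mid U_t)$. Let $\mathcal F_R$ be the closed span in $L^2$ of the time-zero instruments (4) built from $(R_t)$ in place of $(Z_t)$. Let $R_0^\dagger$ be the coordinatewise projection of $R_0$ onto $\mathcal F_R$.

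**Theorem 3.** *Suppose that $d<\infty$, Conditions 1–2 hold and $N_0$ is Gaussian. Then $\mathcal I=\operatorname{Cov}(R_0^\dagger)$ is invertible on $\mathcal S$, and*
$$
VJ=\operatorname{Cov}(U_0)\,J\,\mathcal I^{-1},\qquad J\in\mathbb T .
$$

This is the covariance of least squares in an error-free regression with regressor $R_t^\dagger$ and residual $U_t$. The space $\mathcal F_R$ contains all centred square integrable functions of $(R_t)_{t\ne0}$. Hence $\mathcal I$ is at least the covariance of the interpolator $E(R_0\mid R_t,t\neq0)$. In the volatility example with Gaussian errors the interpolator is zero, while $\mathcal I$ is invertible.

**Theorem 4.** *Suppose that Conditions 1–2 hold, with $d$ finite or infinite. Then the estimator (10) satisfies $\|\check\beta-\beta_0\|\to0$ in probability.*

We make no claim about rates or efficiency when $d=\infty$.

## A Appendix

Sections A.1–A.4 prove the theorems, and Sections A.5–A.7 contain the lemmas. For a measure $\nu$ on a Euclidean space, $\widehat\nu$ is its Fourier transform and $\|\nu\|_{(4)}=\int(1+|x|)^4d|\nu|$. This norm is submultiplicative under convolution. Let $\mathcal A$ be the algebra of transforms of complex measures with finite norm. A function $F$ is *locally in $\mathcal A$* on an open set $O$ if $\varphi F\in\mathcal A$ for all $\varphi\in C_c^\infty(O)$.

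On a finite dimensional space $\mathbb F$, we let $N'$ denote a random vector with all moments finite whose characteristic function vanishes outside the unit ball. One may take its density proportional to $|\widehat\varphi|^2$, with $\varphi$ smooth and supported in the ball of radius $1/2$.

### A.1 Proof of Theorem 1

**Part (i).** Take $\boldsymbol\theta=[sa]_k$, $\boldsymbol\theta'=0$ and $\iota=i$. As $s\to0$, the vector $-E(Z_0f_0)/s$ tends to $\operatorname{Cov}(Z_0,\langle a,Z_k\rangle)$. This proves the first assertion.

Assume Condition 3, and let $0\ne w\in\mathcal S$ be orthogonal to $\mathcal D$. Write $\partial$ for differentiation in the direction $[w]_0$. Then $E(\langle w,S_0\rangle f_0)=0$ for both phases. Since $\phi$ has no zeros, this says
$$
\Phi(\boldsymbol\theta')\,\partial\Phi(\boldsymbol\theta)=\Phi(\boldsymbol\theta)\,\partial\Phi(\boldsymbol\theta')\qquad\text{whenever }\theta_0=\theta_0'.
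$$
By Condition 3 we can always choose $\Phi(\boldsymbol\theta')\ne0$. Hence $\partial\Phi(\boldsymbol\theta)=H(\theta_0)\Phi(\boldsymbol\theta)$ for a continuous function $H$. Solving this differential equation gives
$$
\Phi(\boldsymbol\theta+[sw]_0)=\Phi(\boldsymbol\theta)\chi(\theta_0,s),\qquad\chi(\theta,s)=\exp\int_0^sH(\theta+rw)\,dr. \tag{12}
$$
With $\theta_0=0$, this shows that the non-constant variable $\langle w,S_0\rangle$ is independent of $(S_t)_{t\ne0}$. The second assertion follows.

For $d=1$, this independence and stationarity make $(X_t)$ i.i.d. Conversely, if $(X_t)$ is i.i.d., we may regard all of $Z_t$ as noise in (5), and then $\mathcal D=\{0\}$.

**Part (ii).** Some $d$ of the vectors $v_j$ are linearly independent. They are continuous in the model, so they stay independent in a neighbourhood. There $\mathcal D=\mathcal S$, and (3) recovers the slope from $\mathcal D$.

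**Part (iii).** Take $w$ as above, $a=(-\beta_0,1)$ and $\mathbb F=\mathcal S+\mathbb Ra$. For small $u\ne0$, the signal $S_t^u=S_t+u\langle w,S_t\rangle a$ spans a $d$-dimensional graph that is not orthogonal to $a$. Its slope therefore differs from $\beta_0$. By (12) and stationarity, its characteristic function is
$$
\Phi(\boldsymbol\theta)\prod_t\chi_u(\theta_t),\qquad \chi_u(\theta)=\chi(\theta,u\langle a,\theta\rangle).
$$
The function $\chi_u$ depends only on the projection of $\theta$ onto $\mathbb F$. We shall move the factors $\chi_u$ into the noise.

Near any point of $\mathbb F$ we have $\chi_u-1=(F_u-F)/F$. Here $F=\widehat\nu\in\mathcal A$ is $\Phi$ with the other entries fixed so that it does not vanish at that point, and $F_u(\theta)=F(\theta+u\langle a,\theta\rangle w)$. If $\widehat g\in C_c^\infty$, then $\widehat g\,(F_u-F)$ is the transform of
$$
\int\{g(\cdot-x-u\langle w,x\rangle a)-g(\cdot-x)\}\,\nu(dx).
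$$
By dominated convergence, the norm of this function tends to zero with $u$.

Fix $\epsilon>0$. Lemma 3(i) and a partition of unity now give measures $\eta_u$ with $\|\eta_u\|_{(4)}\to0$ and $\chi_u=1+\widehat\eta_u$ on the ball of radius $1/\epsilon$. Since $\chi_u(-\theta)=\overline{\chi_u(\theta)}$ and $\chi_u(0)=1$, we may take $\eta_u$ real with total mass zero.

Let $\kappa$ be the probability measure proportional to $\sum_{j\ge0}|\eta_u|^{*j}$. Then $|\eta_u|*\kappa\le\kappa$, so $\kappa'=\kappa+\eta_u*\kappa$ is also a probability measure. Consider two models:

- the signal $S^u$, with noise $N_0+\epsilon N'$ plus an independent draw from $\kappa$;
- the signal $S$, with noise $N_0+\epsilon N'$ plus an independent draw from $\kappa'$.

Their joint characteristic functions agree, because $\widehat\kappa'=\chi_u\widehat\kappa$ wherever the characteristic function of $\epsilon N'$ is nonzero. Both models approach $P$ as $u\to0$ and then $\epsilon\to0$. $\square$

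### A.2 Proof of Theorem 2

#### A.2.1 Proof of Theorem 2 (i)

We work under $P_n$, with projection $\Pi_n$ and $U_t=(I-\Pi_n)Z_t$. The covariance of $S_0$ converges and has constant rank, so $\Pi_n\to\Pi$. Write $\widetilde O(a_n)$ for a term that is $O_{P_n}(a_nL^p)$ for some fixed $p$, uniformly in $l,j\le L$. There are only polynomially many indices in $L$, so this uniformity follows from moment bounds.

*Step 1: expansion around conditional means.* Define barred quantities by replacing every expectation in (4), (6), (8) and $v_j$ with $E(\mathbb E_n\,\cdot\mid S)$, keeping $l,j\le L$. For example, $\bar\Psi=E(\mathbb E_n\omega_t\mid S)$.

With $\bar c=E(\mathbb E_n\gamma_t\mid S)$ we have $\bar\Psi=\phi(\theta_0)\bar c$ and $\bar M=\phi_b\bar c$. So (7) holds for $\bar\zeta_t$, and $\bar M\bar\Psi'=\bar M'\bar\Psi$ exactly. Put $\Delta_M=\mathbb E_nb(U_t)\omega_t-\bar M$ and $\Delta_\Psi=\mathbb E_n\omega_t-\bar\Psi$. Direct expansion gives
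$$
\mathbb E_nb(U_t)\widehat f_t=\mathbb E_n\bar\zeta_t(b,f)+\operatorname{Re}\{\iota(\Delta_M\Delta_\Psi'-\Delta_M'\Delta_\Psi)\}.
$$
By Lemma 2(i), for $b$ equal to $\mathrm{id}$, $b_l$ or $\nabla b_l\otimes\mathrm{id}$,
$$
\mathbb E_nb(U_t)\widehat f^j_t=\mathbb E_n\bar\zeta_t(b,f^j)+\widetilde O(n^{-1})=\widetilde O(n^{-1/2}). \tag{13}
$$

*Step 2: the initial estimator.* The identity $\bar M\bar\Psi'=\bar M'\bar\Psi$ with $b=\mathrm{id}$ gives $(I-\Pi_n)\bar v_j=0$. By Lemma 2(ii), $\bar v_j\to v_j$ in probability for each $j$, and $\max_j\|\bar v_j\|$ is bounded in probability. Thus $\bar K\to K$, which has rank $d$.

From now on we work on an $S$-measurable event of probability tending to one. On it, $\bar K$ has the same range as $\Pi_n$, and $\|\bar K^+\|$ and $\mathbb E_n\|S_t\|^2$ are bounded by a constant. Also $\bar K^+\to K^+$ in probability.

Lemma 2(i) gives $\widehat K-\bar K=\widetilde O(n^{-1/2})$. Hence $\widetilde\Pi$ has rank $d$ with probability tending to one. Expanding the resolvent on a contour around the nonzero eigenvalues of $\bar K$ gives
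$$
\widetilde\Pi-\Pi_n=A+A^*+\widetilde O(n^{-1}),\qquad A=(I-\Pi_n)\widehat K\bar K^+.
$$
By (13),
$$
A=\sum_{j\le L}2^{-j}(\mathbb E_nU_t\widehat f_t^j)\otimes\bar K^+\widehat v_j=\mathbb E_n\bar\xi_t+\widetilde O(n^{-1}). \tag{14}
$$

*Step 3: the correction.* The Hessian of $b_l$ is bounded by $L^2$. Taylor's formula yields
$$
\widehat r_{lj}=\mathbb E_nb_l(U_t)\widehat f_t^j-\mathbb E_n\widehat f_t^j\langle\nabla b_l(U_t),(A+A^*)Z_t\rangle+\widetilde O(n^{-1}).
$$
Since $A^*Z_t=A^*U_t$, the term with $A^*$ is $\widetilde O(n^{-1})$ by (13). The term with $A$ is $\langle\bar J(b_l,f^j),A\rangle+\widetilde O(n^{-1})$. Hence $\widehat r=\mathbb E_n\bar\rho_t+\widetilde O(n^{-1})$.

The functions $b_l$ and $\nabla b_l$ have Lipschitz constants at most $L^2$. So each estimated coefficient in $\widehat\xi_t$ and $\widehat\rho_t$ is within $\widetilde O(n^{-1/2})$ of its barred version. Uniformly in $t$,
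$$
\begin{aligned}
\|\widehat\xi_t-\bar\xi_t\|+|\widehat\rho_t-\bar\rho_t|&\le(1+\|Z_t\|)\,\widetilde O(n^{-1/2}),\\
\|\bar\xi_t\|+|\bar\rho_t|&\le CL^p(1+\|N_t\|).
\end{aligned} \tag{15}
$$

Let $\bar\Sigma$, $\bar C$ and $\bar\Omega$ be the blocks of the conditional covariance of $\sqrt{n'}\,\mathbb E_n(\bar\xi_t,\bar\rho_t)$ given $S$. Terms more than $2L$ apart do not contribute to them. By (15), Lemma 2(i) and the fourth moment bound, $\widehat C-\bar C$ and $\widehat\Omega-\bar\Omega$ are $\widetilde O(n^{-1/2})$.

Put $\bar\Lambda=\bar C(\bar\Omega+L^{-1}I)^{-1}$. The inverse has operator norm at most $L$, so $\widehat h=\bar\Lambda\,\mathbb E_n\bar\rho_t+\widetilde O(n^{-1})$. Together with (14),
$$
\sqrt n\{\widehat\beta-\beta(P_n)\}=\dot\beta(B_n)+o_{P_n}(1+\|B_n\|),\qquad B_n=\sqrt{n'}\,\mathbb E_n(\bar\xi_t-\bar\Lambda\bar\rho_t). \tag{16}
$$

*Step 4: the variance.* Let $\bar V$ be the conditional covariance of $B_n$. For a Hilbert–Schmidt operator $J$, the vector $\bar\Lambda^*J$ solves a ridge regression problem. Therefore, for every fixed finitely supported $\lambda$ and large $n$,
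$$
\langle J,\bar VJ\rangle\le\operatorname{Var}\big\{\sqrt{n'}\,\mathbb E_n(\langle J,\bar\xi_t\rangle-\lambda^{T}\bar\rho_t)\mid S\big\}+|\lambda|^2/L. \tag{17}
$$

The right side converges in probability to $\|\langle J,\xi\rangle-\lambda^T\rho\|_*^2$. To see this, note that by Lemma 2(i) the terms of $\bar\xi_t$ with $j>j_0$ contribute at most $C\sum_{j>j_0}2^{-j}j^{1/2}$ to the conditional standard deviation. The remaining terms involve a fixed number of lags and convergent coefficients, so Lemma 2(ii) applies to their products.

The same argument shows that the quadratic forms and the trace of $\bar\Sigma$ converge to those of the long-run covariance $\Sigma$ of $\xi$. Taking $\lambda=0$ in (17) gives $\bar V\le\bar\Sigma$.

*Step 5: the limit.* Choose $S$-measurable events of probability tending to one on which these convergences are uniform, for an orthonormal basis and for countable dense sets of $J$ and $\lambda$. Fix any sequence of signal paths in these events.

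The conditional laws of $B_n$ are tight, because $\bar V\le\bar\Sigma$ and the tail traces of $\bar\Sigma$ are uniformly small. Every subsequence has a further subsequence along which $\bar V$ converges weakly to some $V'$. By (17) and Lemma 1, $V'\le V$, where $V$ is extended by zero on $\mathbb T^\perp$.

For centred $q$-dependent variables $x_t$ whose sum has variance one, the Kolmogorov distance of the sum to $N(0,1)$ is at most $75(10q+1)^2\sum_tE|x_t|^3$ (Chen and Shao, 2004, Theorem 2.6). Apply this conditionally to $\langle J,B_n\rangle$, with $q=2L$. If $\langle J,V'J\rangle>0$, the bound tends to zero by (15). Otherwise $\langle J,B_n\rangle\to0$. Thus $B_n$ converges in law to $N(0,V')$ along the subsequence.

By Anderson's inequality, the limiting risk is at most $E\ell\{\dot\beta(G)\}$. This holds for every choice of paths and subsequence, and $\ell$ is bounded. With (16), both claims follow. $\square$

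#### A.2.2 Proof of Theorem 2 (ii)

We first use (11) to obtain a candidate score on a block of observations. We then show that, after a little noise is added, it controls the score of a genuine submodel.

Fix a finite dimensional subspace $\mathbb F\supset\mathcal S$, and let $\mathbb T_{\mathbb F}$ consist of the $h\in\mathbb T$ with range in $\mathbb F$. Choose $h_1,\dots,h_r\in\mathbb T_{\mathbb F}$ with
$$
\langle J,VJ\rangle=\sum_{p=1}^r\langle J,h_p\rangle^2,\qquad J\in\mathbb T_{\mathbb F}.
$$
For $u\in\mathbb R^r$ put $h_u=\sum_pu_ph_p$. If $u$ is standard normal, then $h_u$ has the law of the projection $G_{\mathbb F}$ of $G$ onto $\mathbb T_{\mathbb F}$.

Fix $\epsilon>0$, and let $\mathcal B$ be the closed ball of radius $1/\epsilon$ in $\mathbb F$. Let $O_m$ be the open set of $\theta\in\mathbb F$ that occur as an entry of some $\boldsymbol\theta\in\mathbb F^m$ with $\Phi(\boldsymbol\theta)\ne0$. The function $\Phi$ depends only on the projections of the entries onto $\mathcal S$. So by Condition 3 the sets $O_m$ increase to $\mathbb F$. Take any $m\ge3$ with $\mathcal B\subset O_m$.

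*Step 1: a candidate score.* For $\boldsymbol\theta\in\mathbb F^m$ write $\omega(\boldsymbol\theta)=\exp(i\sum_{t=1}^m\langle\theta_t,Z_t\rangle)$ and
$$
\dot\Phi_h(\boldsymbol\theta)=E\Big\{i\sum_t\langle\theta_t,hS_t\rangle\exp\Big(i\sum_t\langle\theta_t,S_t\rangle\Big)\Big\}.
$$
Let $a\in\mathbb F$ be orthogonal to $\mathcal S$, and let $\boldsymbol\theta,\boldsymbol\theta'\in\mathbb F^m$ satisfy $\theta_t=\theta'_{t'}$. For a function $Q$ on $\mathbb F^m$ define
$$
\mathsf TQ=\Phi(\boldsymbol\theta')\{Q(\boldsymbol\theta+[a]_t)-Q(\boldsymbol\theta)\}-\Phi(\boldsymbol\theta)\{Q(\boldsymbol\theta'+[a]_{t'})-Q(\boldsymbol\theta')\}.
$$
We claim that the real and imaginary parts of the pair
$$
\big(\mathsf T(\omega/\boldsymbol\phi),\ h\mapsto\mathsf T\dot\Phi_h\big) \tag{18}
$$
belong to $\mathcal E$, with second component in $\mathbb T_{\mathbb F}$.

Each of the two differences in $\mathsf T(\omega/\boldsymbol\phi)$ has mean zero given $S$. Shifting either one in time changes it by an element of seminorm zero. We may therefore align the probes so that $t=t'=0$. Take $b=e^{i\langle a,\cdot\rangle}$ and the complex instrument $f=\Psi'\omega-\Psi\omega'$. Then (5)–(7) give
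$$
\zeta(b,f)=c_0\,\mathsf T(\omega/\boldsymbol\phi),\qquad \langle J(b,f),h\rangle=E\{i\langle a,hS_0\rangle b(U_0)f_0\}=c_0\,\mathsf T\dot\Phi_h,
$$
where $c_0=\phi(\theta_0)\phi(\theta_0+a)\prod_{k\ne0}\phi(\theta_k)\phi(\theta_k')\ne0$. This proves the claim.

For any real linear combination $(F,J)$ of these pairs, (11) and Lemma 1(i) give
$$
\sum_p\langle J,h_p\rangle^2\le\|F\|_*^2\le mEF^2.
$$
So $F\mapsto(\langle J,h_p\rangle)_p$ is a well-defined linear map of norm at most $\sqrt m$. By the Riesz theorem there is a centred vector $s=s(Z_1,\dots,Z_m)$ with
$$
E(ss^T)\le mI,\qquad E(s_pF)=\langle J,h_p\rangle. \tag{19}
$$

*Step 2: splitting the score.* Put $Q_p=E(s_p\omega)/\boldsymbol\phi-\dot\Phi_{h_p}$. By (18) and (19), $\mathsf TQ_p=0$ for every $\mathsf T$.

Given $\theta\in O_m$, take $a=\Pi\theta-\theta$. Choose $\boldsymbol\theta'$ with $\theta'_{t'}=\theta$ and $\Phi(\boldsymbol\theta')\neq0$, and set
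$$
H_p(\theta)=\{Q_p(\boldsymbol\theta')-Q_p(\boldsymbol\theta'+[a]_{t'})\}/\Phi(\boldsymbol\theta').
$$
Then $Q_p(\boldsymbol\theta)-Q_p(\boldsymbol\theta+[a]_t)=\Phi(\boldsymbol\theta)H_p(\theta)$ whenever $\theta_t=\theta$. In particular, $H_p$ does not depend on the choice of $\boldsymbol\theta'$. Projecting the entries onto $\mathcal S$ one at a time gives
$$
Q_p(\boldsymbol\theta)=Q_p(\Pi\theta_1,\dots,\Pi\theta_m)+\Phi(\boldsymbol\theta)\sum_tH_p(\theta_t),\qquad\boldsymbol\theta\in O_m^m .
$$

By the eighth moment condition and the Cauchy–Schwarz inequality, $E(s_p\omega)\in\mathcal A$. The function $\dot\Phi_{h_p}$ is a sum of linear functions times members of $\mathcal A$. By Lemma 3(i), $Q_p$ and $H_p$ are locally in $\mathcal A$. Both vanish at the origin, and both are conjugated when the argument changes sign.

Lemma 3(ii) therefore gives real measures $\nu_p$ on $\mathcal S^m$ and $\eta_p$ on $\mathbb F$, of finite norm and total mass zero, such that
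$$
E\{s_p\omega(\boldsymbol\theta)\}=\boldsymbol\phi(\boldsymbol\theta)\Big\{\dot\Phi_{h_p}(\boldsymbol\theta)+\widehat\nu_p(\boldsymbol\theta)+\Phi(\boldsymbol\theta)\sum_t\widehat\eta_p(\theta_t)\Big\},\qquad\boldsymbol\theta\in\mathcal B^m. \tag{20}
$$
The three terms represent changes of the subspace, the signal law and the noise law.

*Step 3: a genuine submodel.* Let $\mu$ be the law of $(S_1,\dots,S_m)$. Lemma 3(iii) gives probability measures $\kappa$ on $\mathcal S^m$ and $\kappa'$ on $\mathbb F$, with arbitrarily small fourth moments, such that
$$
|\nu_p|*\kappa\le C\mu*\kappa,\qquad|\eta_p|*\kappa'\le C\kappa'.
$$
For small $u$, the measures
$$
\mu_u=\Big(\mu+\sum_pu_p\nu_p\Big)*\kappa,\qquad \kappa'_u=\Big(\delta_0+\sum_pu_p\eta_p\Big)*\kappa'
$$
are probabilities. Their densities with respect to $\mu_0$ and $\kappa_0'$ are affine in $u$, with bounded coefficients.

Draw $(x_1,\dots,x_m)$ from $\mu_u$, and define a block by
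$$
Z_t^*=(I+h_u)x_t+\big(N_t^{\mathbb F}+\epsilon N_t'+N_t''+\epsilon\Gamma_t\big),\qquad t=1,\dots,m. \tag{21}
$$
Here $N_t^{\mathbb F}$ is the projection of $N_t$ onto $\mathbb F$, the $N_t'$ are copies of $N'$, $N_t''\sim\kappa_u'$, and $\Gamma_t$ is standard normal on $\mathbb F$. All these variables are independent.

The joint law of $(x,N^{\mathbb F},N',N'',Z^*)$ is differentiable in quadratic mean at $u=0$, since its density is a product of affine factors and a Gaussian location density. The law of $Z^*$ inherits this property (van der Vaart, 1998, Lemma 25.34).

We identify the score of $Z^*$ through its Fourier transform. At $u=0$ write $x_t=S_t+x_t'$, with $x'\sim\kappa$ independent of everything else. Let $\omega^*=\exp(i\sum_t\langle\theta_t,Z^*_t\rangle)$. We claim that
$$
\frac{\partial}{\partial u_p}E_u\omega^*\Big|_{u=0}=E(s_p\omega^*)+E\Big(i\sum_t\langle\theta_t,h_px_t'\rangle\,\omega^*\Big).
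$$
On $\mathcal B^m$ this is the product rule combined with (20). Outside $\mathcal B^m$ every term vanishes, because of $\epsilon N'$.

By Gaussian integration by parts, the last term equals $E(\epsilon^{-1}\sum_t\langle\Gamma_t,h_px_t'\rangle\,\omega^*)$. So the $p$th score is
$$
E\Big(s_p+\epsilon^{-1}\sum_t\langle\Gamma_t,h_px_t'\rangle\ \Big|\ Z^*\Big).
$$
Choose $\kappa$ so concentrated that $\epsilon^{-2}E|x'|^2\sum_p\|h_p\|^2\le1$. The two terms inside the conditional expectation are uncorrelated. By (19), the Fisher information of one block is at most $(m+1)I$.

*Step 4: stationary models.* Concatenate independent blocks (21), delete the last element of each with probability $1/2$, and take the stationary version. The position within the current block is a finite, irreducible, aperiodic Markov chain, so the process is geometrically $\psi$-mixing. Its noise is i.i.d. and independent of its signal.

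Move the mean of the signal into the noise. This gives a model $P_u\in\mathcal P_d$ with signal space $(I+h_u)\mathcal S$, and
$$
\beta(P_u)=\beta_0+\dot\beta(h_u)+o(|u|).
$$
A window of fixed length lies in a single block with probability $1-O(1/m)$. Hence $P_u\in\mathcal N$ if we take, in this order, $\mathbb F$ large, $\epsilon$ small, $m$ large, $\kappa$ and $\kappa'$ concentrated, and $u$ small.

A sample of size $n$ from $P_u$ is a function of $\lceil n/(m-1)\rceil+1$ independent blocks and of the position chain, whose law is free of $u$. Reveal all of these. Attach to each block an independent Gaussian location observation that raises its information to exactly $(m+1)I$. Neither change can increase the minimax risk.

We now apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For a locally asymptotically normal model and a differentiable target, it bounds the local minimax risk below by the loss of the efficient Gaussian limit. The left side in part (ii) is therefore at least
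$$
E\ell\Big\{\Big(\frac{m-1}{m+1}\Big)^{1/2}\dot\beta(G_{\mathbb F})\Big\}.
$$
Let $m\to\infty$, and then let $\mathbb F$ increase to a dense subspace of $\mathbb H$. $\square$

### A.3 Proof of Theorem 3

The variable $R_t-S_t$ is a Gaussian function of $N_t$ that is independent of $U_t$. So $Z_t=R_t+(Z_t-R_t)$ is a second decomposition of the form (2), with the same $\mathcal S$. The space $\mathcal E$ depends only on $\Pi$ and the law of the data. We may therefore assume that $S=R$ and that $N_t$ is Gaussian.

By the factorization leading to (7), both $E(f_0\mid R,N_0)$ and $E\{\zeta_0(b,f)\mid R,N_0\}$ have the form
$$
\operatorname{Re}\{g(N_0)f_0^R\}, \tag{22}
$$
where $f^R$ is the complex instrument built from $R$ with the same probes. In particular, $E(f_0\mid R)\in\mathcal F_R$. If $x\in\mathcal S$ and $\mathcal Ix=0$, then $\langle x,R_0\rangle$ is orthogonal to $\mathcal F_R$. Hence $x\perp\mathcal D$, and $x=0$ by Condition 2.

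Put $U_t^\circ=U_t-EU_t$ and $\Omega=\operatorname{Cov}(U_0)$. The variable $R_t$ is an $L^2$ limit of continuous affine functions of $Z_t$. By Lemma 1(ii), $\mathcal E$ contains the pairs with $b$ linear. Passing to the limit in (6), for $a\perp\mathcal S$ and every instrument $g$ built from $R$,
$$
\big(\langle a,U_t^\circ\rangle g_t,\ a\otimes E(R_0g_0)\big)\in\mathcal E .
$$
The first component has squared norm $\langle a,\Omega a\rangle Eg_0^2$, so the inclusion extends to all $g_0\in\mathcal F_R$. Thus, for $h\in\mathbb T$, the sequence $\sigma_t^h=\langle U_t^\circ,hR_t^\dagger\rangle$ satisfies $(\sigma^h,h\mathcal I)\in\mathcal E$.

Now let $\zeta=\zeta(b,f)$ and $h=a\otimes x$. By (7), only lag zero contributes to $\langle\zeta,\sigma^h\rangle_*$. By (22), $R_0^\dagger$ may be replaced by $R_0$ in that term. Integrate by parts in the Gaussian variable $N_0$. The derivative of the exponential factor in (7) gives a term with mean zero given $R$. What remains is
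$$
\langle\zeta,\sigma^h\rangle_*=E\{f_0\langle\nabla b(U_0),\Omega a\rangle\langle x,R_0\rangle\}=\langle J(b,f),\Omega h\rangle.
$$

By linearity and continuity, $\langle\zeta,\sigma^h\rangle_*=\langle J,\Omega h\rangle$ for all $(\zeta,J)\in\mathcal E$ and $h\in\mathbb T$. So $\sigma^h$ is orthogonal to every $\zeta$ with $(\zeta,0)\in\mathcal E$. It is therefore the minimizer in (11) for $J=h\mathcal I$, and the minimum is $\langle J,\Omega J\mathcal I^{-1}\rangle$. $\square$

### A.4 Proof of Theorem 4

Define $T:\mathcal L_2\to\ell_2$ by $T\beta=\{2^{-j/2}\langle v_j,(\beta,0)\rangle\}_j$. Define $\widehat T$ in the same way from $\widehat v_j$, with zeros for $j>L$. Each $\widehat v_j$ converges to $v_j$ in probability, and $\|\widehat v_j\|\le2\mathbb E_n\|Z_t\|$. Hence $\|\widehat T-T\|\to0$ in probability. By Condition 2, the range of $T^*$ is dense in $\mathcal M$.

Let $\widehat z=\{2^{-j/2}\langle\widehat v_j,(-\beta_0,1)\rangle\}_{j\le L}$. The proof of (13) did not use $d<\infty$, and $(-\beta_0,1)\perp\mathcal S$. So $\|\widehat z\|=\widetilde O(n^{-1/2})$. With $\lambda=n^{-1/2}$,
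$$
\check\beta-\beta_0=(\widehat T^*\widehat T+\lambda)^{-1}(\widehat T^*\widehat z-\lambda\beta_0).
$$
For any $g\in\ell_2$ it follows that
$$
\|\check\beta-\beta_0\|\le\frac{\|\widehat z\|}{2\sqrt\lambda}+\Big(\frac{\sqrt\lambda}{2}+\|\widehat T-T\|\Big)\|g\|+\|\beta_0-T^*g\|.
$$
The first two terms tend to zero in probability. The last can be made arbitrarily small by the choice of $g$. $\square$

### A.5 Lemma 1 and its proof

**Lemma 1.** *(i) If $\zeta_0$ depends on $m$ consecutive observations and $E(\zeta_0\mid S)=0$, then $\|\zeta\|_*^2\le mE\zeta_0^2$.*

*(ii) Suppose that $d<\infty$ and Conditions 1–2 hold. Then $\mathcal E$ contains the pairs (6) with $b$ linear, (11) defines a trace class operator, and*
$$
\langle J,VJ\rangle=\inf_\lambda\|\langle J,\xi\rangle-\lambda^T\rho\|_*^2,
$$
*where $\lambda$ ranges over finitely supported arrays.*

**Proof.** Split $\sum_{t=1}^{mk}\zeta_t$ into $m$ sums according to the residue of $t$ modulo $m$. Each consists of $k$ uncorrelated terms, so the total variance is at most $m^2kE\zeta_0^2$. Dividing by $mk$ and letting $k\to\infty$ proves (i).

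The pair with $b=\langle a,\cdot\rangle$ is the limit of the pairs with $b=s^{-1}\sin\langle sa,\cdot\rangle$ as $s\to0$. By (i), applied coordinatewise, $\zeta(\mathrm{id},f^j)$ has long-run norm $O(j^{1/2})$. So the series for $\xi$ converges, and its long-run covariance $\Sigma$ has finite trace.

For $J\in\mathbb T$ put $\alpha_j=JK^+v_j$. Then
$$
\langle J,\xi\rangle=\sum_j2^{-j}\zeta(\langle\alpha_j,\cdot\rangle,f^j).
$$
The corresponding Jacobians sum to $\sum_j2^{-j}\alpha_j\otimes v_j=JK^+K=J$. Thus $(\langle J,\xi\rangle,J)\in\mathcal E$, and so $(\rho^{lj},0)\in\mathcal E$.

For a fixed window, the pairs (6) are continuous in $a$ and in the probes. Those indexed by $(b_l,f^j)$ therefore span a dense subspace of $\mathcal E$. The map $(\zeta,J)\mapsto\zeta-\langle J,\xi\rangle$ is continuous and sends them to $\rho^{lj}$. Hence $(\zeta,J)\in\mathcal E$ if and only if $\zeta-\langle J,\xi\rangle$ lies in the closed span of the $\rho^{lj}$. This gives the formula, and $0\le V\le\Sigma$. $\square$

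### A.6 Lemma 2 and its proof

**Lemma 2.** *Let $F_t$ take values in a separable Hilbert space.*

*(i) If $F_t$ is a function of $S$ and $N_{t-q},\dots,N_{t+q}$, then*
$$
E\big\{\|\mathbb E_nF_t-E(\mathbb E_nF_t\mid S)\|^2\mid S\big\}\le\frac{4q+1}{n'}E(\mathbb E_n\|F_t\|^2\mid S).
$$

*(ii) Let $F_t$ be a fixed continuous function, of at most quadratic growth, of $(S_s,N_s)_{|s-t|\le q}$. If $P_n\to P$ and $P$ satisfies Condition 1, then $E_{P_n}\|\mathbb E_nF_t-E_PF_0\|\to0$. The same holds with $E_{P_n}(\mathbb E_nF_t\mid S)$ in place of $\mathbb E_nF_t$.*

**Proof.** Given $S$, terms more than $2q$ apart are independent, which proves (i). For (ii), cut the sample into blocks of length $m$. By stationarity,
$$
E_{P_n}\|\mathbb E_nF_t-E_PF_0\|\le E_{P_n}\Big\|\frac1m\sum_{t=1}^mF_t-E_PF_0\Big\|+O(m/n).
$$
By weak convergence and uniform integrability, the right side tends to the same expectation under $P$. That limit tends to zero as $m\to\infty$, because the product of an ergodic process and an independent i.i.d. sequence is ergodic. The last statement follows from Jensen's inequality. $\square$

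### A.7 Lemma 3 and its proof

**Lemma 3.** *(i) Smooth functions are locally in $\mathcal A$. This property is preserved by sums, products and affine substitutions, and by reciprocals away from zeros.*

*(ii) Let $F$ be locally in $\mathcal A$ near a symmetric compact set, with $F(-\theta)=\overline{F(\theta)}$ on that set. Then $F=\widehat\nu$ on the set, for a real measure $\nu$ with $\|\nu\|_{(4)}<\infty$.*

*(iii) Let $\mu$ be a probability measure and let $\nu_1,\dots,\nu_r$ have finite norm. There are probability measures $\kappa$, with full support and arbitrarily small fourth moment, such that $|\nu_p|*\kappa\le C\mu*\kappa$ for all $p$ and some finite $C$.*

**Proof.** In (i), only reciprocals need an argument, and we use that of Wiener (1932). By a partition of unity and a translation, it suffices to invert $F=\widehat\nu$ near the origin when $F(0)=1$.

Let $\widehat g\in C_c^\infty$ equal one near the origin, and put $F_\tau(\theta)=\widehat g(\theta/\tau)\{1-F(\theta)\}$. The weight $(1+\tau|x|)^4$ defines an equivalent submultiplicative norm on $\mathcal A$. In this norm, $F_\tau$ is bounded by
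$$
\int\|g(\cdot-\tau y)-g\|_{(4)}\,|\nu|(dy),
$$
which tends to zero with $\tau$. For small $\tau$, the series $\sum_{j\ge0}F_\tau^j$ converges in $\mathcal A$ and equals $1/F$ near the origin.

For (ii), multiply $F$ by a smooth cutoff equal to one on the set, and take the real part of the resulting measure.

For (iii), put $\bar\nu=\sum_p|\nu_p|$. For small $\tau$, let $\kappa_1$ and $\kappa_2$ be the probability measures proportional to $\sum_{j\ge0}(\tau\bar\nu)^{*j}$ and $e^{-|x|/\tau}dx$. Then
$$
\bar\nu*\kappa_1\le\tau^{-1}\kappa_1,\qquad\mu*\kappa_2\ge\kappa_2\int e^{-|x|/\tau}\mu(dx).
$$
So $\kappa=\kappa_1*\kappa_2$ has the required domination property, and its fourth moment tends to zero with $\tau$. $\square$

## References

Bathia, N., Yao, Q. and Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. *The Annals of Statistics*, **38**, 3352–3386.

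Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. *Econometric Theory*, **37**, 633–663.

Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. *The Annals of Statistics*, **15**, 513–540.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, **34**, 305–334.

Chang, J., Chen, C., Qiao, X. and Yao, Q. (2024). An autocovariance-based learning framework for high-dimensional functional time series. *Journal of Econometrics*, **239**, 105385.

Chen, C., Guo, S. and Qiao, X. (2022). Functional linear regression: dependence and error contamination. *Journal of Business & Economic Statistics*, **40**, 444–457. arXiv:1806.05471.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *The Annals of Probability*, **32**, 1985–2028.

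Feuerverger, A. and McDunnough, P. (1981). On the efficiency of empirical characteristic function procedures. *Journal of the Royal Statistical Society, Series B*, **43**, 20–27.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *The Annals of Statistics*, **50**, 303–323.

Gassiat, É. and Rousseau, J. (2016). Nonparametric finite translation hidden Markov models and extensions. *Bernoulli*, **22**, 193–212.

Johannes, J. (2016). Functional linear instrumental regression under second order stationarity. arXiv:1603.01649.

Lee, C. E. and Shao, X. (2018). Martingale difference divergence matrix and its application to dimension reduction for stationary multivariate time series. *Journal of the American Statistical Association*, **113**, 216–229.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics*, **30**, 67–80.

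Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, **18**, 375–389.

Seo, W.-K. (2026). Identification-robust testing in endogenous functional linear regression with weak or irrelevant auxiliary variables. arXiv:2605.29972.

Seong, D. and Seo, W.-K. (2021). Functional instrumental variable regression with an application to estimating the impact of immigration on native wages. arXiv:2110.12722.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wiener, N. (1932). Tauberian theorems. *Annals of Mathematics*, **33**, 1–100.
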